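\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{What Does SGD Do at Singular Minima?\\ A Logarithmic Euler Identity and Its Consequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
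With a small learning rate $\eta$, Stochastic Gradient Descent (SGD) keeps moving after the loss $L$ has reached zero. \citet{lwa} showed that over $\eta^{-2}$ steps this motion converges to a diffusion, for any noise covariance, provided that the minimizers form a nondegenerate manifold. Neural networks can violate this condition. We show that every Lipschitz subanalytic loss, and thus the loss of a standard network with smooth or ReLU activations, satisfies an Euler-type identity $\ip{\nabla\Psi}{\nabla L}=L\ln(1/|L|)+O(|L|)$ for a function $\Psi$ with log-Lipschitz gradient. For \emph{arbitrary} bounded martingale noise and \emph{arbitrary} singularities this yields three results. (1) SGD has continuous subsequential limits on the time scale $\eta^{-2}$, and they obey the equation of Li et al.\ wherever it is defined. (2) Near its minimizers SGD behaves as it does on a convex loss: the average loss is $O(\eta)$, and $N$ steps give $O(N^{-1/2})$, whatever the \L{}ojasiewicz exponent. (3) With nonincreasing square-summable learning rates, iterates that accumulate at a local minimizer converge almost surely.
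\end{abstract}

\section{Introduction}\label{sec:intro}
An overparametrized model has many parameters of zero loss, and gradient noise helps decide which of them training returns. We consider SGD in the form
\begin{align}\label{eq:sgd}
x_{k+1}=x_k-\eta_k(g_k+\xi_k),
\end{align}
where $\eta_k$ is the learning rate (LR), $g_k$ is a gradient or generalized gradient of the loss $L:\RR^D\to\RR$ at $x_k$, and $\xi_k$ is noise of conditional mean zero.

\citet{lwa}, building on \citet{katz} and \citet{blanc}, described \eqref{eq:sgd} near the set $\Gamma$ of minimizers. For a constant LR $\eta\to0$ the iterates move along $\Gamma$ on the time scale $\eta^{-2}$ and follow an explicit stochastic differential equation (SDE). The noise covariance may be anything. The geometry may not: $\Gamma$ must be a manifold, the Hessian must be nondegenerate in its normal directions, and the SDE must never leave the region where this holds.

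These conditions fail for a product of two weights, and singular sets of minimizers are typical of networks with redundant units \citep{watanabe}. At such sets even the basic features of the picture are in question. Is $\eta^{-2}$ still the time scale, or can anisotropic noise exploit a singularity to move faster? Is the loss still of order $\eta$? Does SGD come to rest when $\sum_k\eta_k^2<\infty$? We answer these three questions for all subanalytic losses.

\subsection{Intuitive explanation of the difficulty at singularities}
Normalize $\min L=0$. The method of \citet{lwa} tracks $\Phi(x_k)$, where $\Phi(x)$ is the limit of gradient flow from $x$. Since $\partial\Phi\nabla L=0$, one step changes $\Phi$ by a martingale increment plus $O(\eta^2\|\partial^2\Phi\|)$. But already for $L=\frac12u^2v^2$ we have $\Phi(u,v)=(\sqrt{u^2-v^2},0)$ when $u\ge|v|$, which is not even Lipschitz.

The usual tool at a singularity is the \L{}ojasiewicz inequality $|\nabla L|\ge cL^\theta$, with $\theta\in[\frac12,1)$. It bounds the loss of SGD by $\eta^{1/(2\theta)}$, which can be nearly $\sqrt\eta$. For convex losses one gets $O(\eta)$ from a different inequality, $\ip{x-x^*}{\nabla L(x)}\ge L(x)$. That inequality fails as soon as a valley is curved. For $L=(v-u^2)^2+u^{10}$ and $x^*=0$, its left side is negative on $v=\frac32u^2$ for all small $u\neq0$.

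\subsection{Our Approach: Almost Invariant Functions and an Euler Identity}
We relax $\partial\Phi\nabla L=0$ to $|\ip{\nabla\varphi}{\nabla L}|\le CL$. We show that functions $\varphi$ with this property and with Lipschitz gradient are plentiful, however singular $\Gamma$ is. The price is a drift $\eta L(x_k)$ per step, which has the correct order $\eta^2$ only if the loss is $O(\eta)$ on average. So we also need a substitute for convexity.

A monomial suggests one. If $\mu=x^\alpha$ and $\Psi=\frac12\sum_ix_i^2\ln(1/|x_i|)$, then
\[
\ip{\nabla\Psi}{\nabla\mu}=\mu\ln(1/|\mu|)+O(|\mu|).
\]
In contrast to the classical Euler identity, the main term does not involve the degree. Moreover $h\mapsto h\ln(1/|h|)$ is additive up to a linear error, so the identity also holds for sums of nonnegative monomials. We prove that \emph{every} subanalytic loss satisfies it for a suitable $\Psi$. One step of SGD then lowers $\Psi$ by about $\eta L\ln(1/L)$ and raises it by $O(\eta^2\ln(1/\eta))$. When $L$ is at most a power of $\eta$, the logarithms cancel and leave $L=O(\eta)$.

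Our \textbf{main contributions} are the following.
\begin{enumerate}
\item In Section~\ref{sec:main} we construct the two test functions (Theorem~\ref{thm:test}), bound the loss (Theorem~\ref{thm:loss}), and obtain limiting dynamics for arbitrary noise with no manifold assumption (Theorem~\ref{thm:main}).
\item In Section~\ref{sec:examples} we recover the SDE of \citet{lwa} on the regular part of $\Gamma$, and follow SGD through a singularity in an example.
\item In Section~\ref{sec:convergence} we prove stability, the rate $N^{-1/2}$, and almost sure convergence at every local minimizer (Theorem~\ref{thm:conv}).
\end{enumerate}
We do not prove that the limiting law is unique after it meets a singularity, and we do not treat saddle points. Our constants are not explicit.

\section{Related Works}
\paragraph{SGD along Sets of Minimizers} \citet{blanc} and \citet{damian} showed that label noise reduces sharpness. The framework of \citet{lwa} has since been applied to general noise injection \citep{shalova}, Adam \citep{adam} and matrix sensing \citep{stromme}, in each case on a manifold of minimizers. Outside that setting, \citet{larsson} studies Langevin dynamics along an analytic zero set, where the noise is isotropic and the Gibbs measure is available. \citet{flat} study scaling limits of the invariant law at flat minima, and \citet{borkar} considers a discontinuity across a manifold. Our arguments use no invariant measure, and the noise need not be Markovian.

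\paragraph{Convergence under \L{}ojasiewicz Inequalities} For smooth losses these inequalities give SGD the rate $N^{-1/(4\theta-1)}$ \citep{fontaine,fatkhullin}. With $\eta_k\asymp k^{-\gamma}$, convergence of bounded iterates was proved by \citet{tadic} for $\gamma>3/4$ and by \citet{dereich} for $\gamma>2/3$. For nonsmooth tame losses, \citet{davis} show that accumulation points are critical, and \citet{lai} prove convergence of the deterministic subgradient method for $\eta_k\asymp1/k$. These convergence results allow saddle points. At local minimizers we reach every $\gamma>1/2$, with or without smoothness. Our Lemma~\ref{lem:descent} follows a trajectory stratum by stratum, in the spirit of the last two works.

\paragraph{Lipschitz Geometry of Subanalytic Sets} Lipschitz vector fields $v$ with $|\diff L[v]|\le C|L|$ go back to the Lipschitz stratifications of \citet{mostowski} and \citet{parusinski}. A stochastic recursion requires such fields to be \emph{gradients}, and it requires one of them to have a \emph{sign}. These are the new features of Theorem~\ref{thm:test}. The idea of extending a function over one regular graph at a time is due to \citet{kp}.

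\section{Notation and Preliminaries}
We write $|\cdot|$ for the Euclidean norm and set $0\ln(1/0)=0$. \emph{Definable} means globally subanalytic \citep{vdd}. This class contains the semialgebraic functions and the restrictions of analytic functions to closed balls, and it is closed under composition.

\begin{assumption}\label{as:loss}
$L$ is locally Lipschitz, and $\cD$ is a set-valued map on $\RR^D$ that is bounded on bounded sets. On each closed ball, $L$ is definable, and the ball has a finite partition into definable $C^1$ manifolds on which $L$ is $C^1$ and
\begin{align}\label{eq:proj}
\ip{g}{v}=\diff L(x)[v]\qquad\text{for all }g\in\cD(x)\text{ and all }v\text{ tangent to the part containing }x.
\end{align}
\end{assumption}

\begin{assumption}\label{as:noise}
The LRs are deterministic, positive and nonincreasing. Both $x_k$ and $g_k\in\cD(x_k)$ are adapted to a filtration $(\cF_k)$, and $\EE[\xi_k\mid\cF_k]=0$. For each ball $K$ there is $\sigma_K$ with $|\xi_k|\le\sigma_K$ whenever $x_k\in K$.
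\end{assumption}

Both assumptions hold throughout. Constants depend on the noise only through $\sigma_K$.

\medskip\noindent{\bf Which models are covered?} Any analytic loss is covered, with $\cD=\{\nabla L\}$. So is any locally Lipschitz, locally definable loss with its Clarke subdifferential \citep{bdls}, or with the output of backpropagation through definable operations \citep{bp}. This includes finite training sets for networks of any depth built from ReLU, tanh, GELU, max-pooling and softmax attention. Minibatch noise and bounded label noise satisfy Assumption~\ref{as:noise}.

\section{Limiting Dynamics of SGD at Singular Minima}\label{sec:main}
Section~\ref{sec:test} contains the geometric result, Section~\ref{sec:loss} applies it to the loss of SGD, and Section~\ref{sec:limit} gives the limit theorem. We fix a closed ball $K$ and let $\tau=\inf\{k:x_k\notin K\}$. The proofs are in Appendices~\ref{app:test}--\ref{app:main}.

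\subsection{Two test functions}\label{sec:test}
\begin{definition}
A function $\varphi$ with locally Lipschitz gradient is \emph{almost invariant} if there is $C$ with $|\ip{\nabla\varphi(x)}{g}|\le C|L(x)|$ for all $x\in K$ and $g\in\cD(x)$.
\end{definition}

\begin{theorem}\label{thm:test}
\emph{(a)} For every $z\in K$ there is an almost invariant $\varphi_z$ with
\[
\tfrac14|x-z|^2\le\varphi_z(x)\le|x-z|^2\qquad\text{for all }x\in\RR^D.
\]
\emph{(b)} There is $\Psi\in C^1(\RR^D)$ whose gradient has modulus of continuity $O(\rho(1+|\ln\rho|))$ on bounded sets, such that
\begin{align}\label{eq:euler}
\Big|\ip{\nabla\Psi(x)}{g}-L(x)\ln\frac1{|L(x)|}\Big|\le C|L(x)|\qquad\text{for all }x\in K,\ g\in\cD(x).
\end{align}
\end{theorem}

\subsection{The loss is of the order of the learning rate}\label{sec:loss}
\begin{theorem}\label{thm:loss}
Suppose $L\ge0$ on $K$. There is $C$ such that for all $T,\eps>0$ there is $\delta>0$ with the following property. Let $\eta_0\le\delta$, $L(x_0)\le\delta$ and $\sum_{k<N}\eta_k^2\le T$, where $N\le\infty$. Then with probability at least $1-\eps$ we have $L(x_k)\le\eps$ for all $k<N\wedge\tau$, and
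\begin{align}\label{eq:floor}
\sum_{j\le i<k}\eta_iL(x_i)\le C\sum_{j\le i<k}\eta_i^2+\eps\qquad\text{for all }j\le k\le N\wedge\tau .
\end{align}
\end{theorem}
Inequality \eqref{eq:floor} has the form of the classical bound for convex SGD. For a constant LR it says that the average loss over $\eta^{-2}$ steps is $O(\eta)$.

\subsection{Main Result}\label{sec:limit}
\begin{theorem}\label{thm:main}
Suppose $L\ge0$ and let $\Gamma=\{L=0\}$. Run SGD with constant LR $\eta$, from initial points that converge in probability to $x^*\in\Gamma\cap\operatorname{int}K$ as $\eta\to0$. Put $X_\eta(t)=x_{\lfloor t/\eta^2\rfloor\wedge\tau}$. Every sequence $\eta\to0$ has a subsequence along which $X_\eta$ converges in distribution in the Skorokhod space. Every limit $Y$ has the following properties.
\begin{enumerate}
\item[\emph{(a)}] $Y$ is continuous, stays in $\Gamma$, and satisfies $\EE|Y(t)-x^*|^2\le Ct$.
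\item[\emph{(b)}] For every almost invariant $\varphi$ there are a continuous martingale $M$ and a process $b$, bounded by a constant $C_\varphi$, such that
\[
\varphi(Y(t))=\varphi(x^*)+M(t)+\int_0^tb(s)\,\diff s .
\]
\item[\emph{(c)}] Suppose $\EE[\xi_k\xi_k^\top\mid\cF_k]=\Sigma(x_k)$ with $\Sigma$ continuous. Until $Y$ hits $\partial K$, we have $\diff\langle M\rangle=(\nabla\varphi^\top\Sigma\nabla\varphi)(Y)\,\diff t$. If moreover $L\in C^1$, $\cD=\{\nabla L\}$, $\varphi\in C^2$, and $\ip{\nabla\varphi}{\nabla L}=0$ near $\Gamma$, then $b=\frac12\tr(\Sigma\nabla^2\varphi)(Y)$ up to the same time.
\end{enumerate}
\end{theorem}
Almost invariant functions separate points, so they serve as coordinates in which $Y$ is an It\^o process with bounded drift, also at singularities. By (a), no bounded noise can move SGD a fixed distance from $x^*$ in $o(\eta^{-2})$ steps, even if it is chosen adaptively.

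\begin{remark}
Suppose $L$ is smooth and gradient flow from a fixed initialization converges to $x^*$. SGD tracks this flow for $t/\eta$ steps for each fixed $t$. By a diagonal argument, $x_{k_\eta}\to x^*$ in probability for some $k_\eta=o(\eta^{-2})$, and the theorem applies from step $k_\eta$ on.
\end{remark}

\section{Implications and Examples}\label{sec:examples}
\paragraph{Case I: The Regular Part.} Let $L$ be analytic and $\Sigma$ continuous. Let $\Gamma_{\rm reg}$ be the open part of $\Gamma$ where it is a manifold whose codimension is the rank of $\nabla^2L$. The map $\Phi$ is $C^2$ near $\Gamma_{\rm reg}$ \citep{falconer}. For $f\in C_c^\infty(\Gamma_{\rm reg})$ put $\varphi=\chi\cdot f\circ\Phi$, where the cutoff $\chi$ equals $1$ near the support of $f$ and is supported in a small neighborhood of it. Then $\ip{\nabla\varphi}{\nabla L}=0$ near all of $\Gamma$. Theorem~\ref{thm:main}(c) therefore says that $Y$ solves the martingale problem for
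\[
\diff Y=\partial\Phi(Y)\Sigma^{1/2}(Y)\,\diff W+\tfrac12\partial^2\Phi(Y)[\Sigma(Y)]\,\diff t
\]
during each visit to $\Gamma_{\rm reg}$ before it hits $\partial K$. This is the SDE of \citet[Theorem 4.6]{lwa}. It now also applies after visits to the singular set.

\paragraph{Case II: A Crossing.} Let $L=\frac12u^2v^2$ and $\Sigma=\operatorname{diag}(\alpha,\beta)$ with $\alpha\ge\beta>0$. The function $q=u^2-v^2$ is exactly invariant, and on $\Gamma$ we have $u^2=q^+$ and $v^2=q^-$. Part (c) gives
\[
\diff q=(\alpha-\beta)\,\diff t+2\sqrt{\alpha q^++\beta q^-}\,\diff W .
\]
This equation has a unique solution by the Yamada--Watanabe theorem. Started on the $v$-axis, the limit reaches the origin in finite time, and there the manifold theory ends. If $\alpha=\beta$ it stays at the origin. If $\alpha>\beta$ it continues along the $u$-axis. A singularity that traps isotropic noise can thus be crossed under arbitrarily small anisotropy.

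\section{Provable Convergence without Convexity}\label{sec:convergence}
We now drop the assumption $L\ge0$. The minimizers below need not be isolated or global.

\begin{theorem}\label{thm:conv}
Let $x^*$ be a local minimizer of $L$, and let $\rho,\eps>0$.
\begin{enumerate}
\item[\emph{(a)}] \emph{Stability.} There is $\delta>0$ such that if $|x_0-x^*|\le\delta$ and $\sum_{k<N}\eta_k^2\le\delta$, then $\sup_{k\le N}|x_k-x^*|\le\rho$ with probability at least $1-\eps$. Here $N\le\infty$.
\item[\emph{(b)}] \emph{Rate.} There are $c,C>0$ and a neighborhood of $x^*$ such that, for $x_0$ in it, all large $N$, and $\eta_k=c/\sqrt N$, with probability at least $1-\eps$,
\[
0\le\frac1N\sum_{k<N}L(x_k)-L(x^*)\le\frac C{\sqrt N}.
\]
\end{enumerate}
Moreover, for any initialization:
\begin{enumerate}
\item[\emph{(c)}] \emph{Convergence.} If $\sum_k\eta_k^2<\infty$, then $(x_k)$ converges almost surely on the event that one of its accumulation points is a local minimizer.
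\end{enumerate}
\end{theorem}
The exponent in (b) is better than $1/(4\theta-1)$ whenever $\theta>3/4$. The loss $L(u,v)=u^2$ with independent $\pm1$ noise in both coordinates shows that three of our statements are sharp. Its average loss has order $\eta$, it moves a constant distance in $\eta^{-2}$ steps, and $v_k$ diverges whenever $\sum_k\eta_k^2=\infty$.

\section{Conclusion and Future Work}
The time scale $\eta^{-2}$ and the loss level $O(\eta)$ do not depend on a manifold of minimizers. They follow from an Euler identity that holds for every subanalytic loss. It remains to decide when the limit is unique at a singularity, and how the noise covariance selects the outgoing branch. Saddle points are also open: Theorem~\ref{thm:test} holds there, but the main term of \eqref{eq:euler} changes sign.

\appendix
\section{Construction of the Test Functions}\label{app:test}
We prove the two parts of Theorem~\ref{thm:test} together. Fix $\kappa=0$ for part (a) and $\kappa=1$ for part (b). For a scalar or vector $h$ put $\ell(h)=\kappa h\ln(1/|h|)$. If $|h|=O(\rho)$, then $\ell(h)=\kappa h\ln(1/\rho)+O(\rho)$. Hence
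\begin{align}\label{eq:quasi}
\ell(h+h')=\ell(h)+\ell(h')+O(|h|+|h'|),\qquad \ell(h)=(\ell(h_1),\dots,\ell(h_D))+O(|h|).
\end{align}

\subsection{Preliminaries on Definable Functions}
We use the following standard facts \citep{vdd}: analytic cell decomposition, Whitney stratification compatible with a finite family of sets, definable choice, and $\dim(\overline A\setminus A)<\dim A$. Also, a positive definable function of $\rho>0$ exceeds some power of $\rho$ near $0$. We need two further results.

\medskip\noindent{\bf Preparation theorem} \citep{parusinski,lr,cm}. Given finitely many definable functions $u(p,s)$ on a definable subset of $\RR^m\times\RR$, the set splits into finitely many cells of two types. A \emph{graph} has the form $s=\theta(p)$ over its base. A \emph{band} is open in (base)$\times\RR$. On a band there is a definable $\theta(p)$, never equal to $s$, such that each $u$ has the form
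\begin{align}\label{eq:prep}
u=a(p)\,|s-\theta(p)|^q\,Q(\mu_1,\dots,\mu_n),\qquad \mu_i=c_i(p)\,|s-\theta(p)|^{q_i}.
\end{align}
Here the exponents are rational, $a$ and the $c_i$ are definable, and the $\mu_i$ are bounded. The function $Q$ is analytic and nonzero near the closure of the range of $(\mu_1,\dots,\mu_n)$.

\medskip\noindent{\bf Whitney's theorem} \citep[Chapter VI]{stein}. Let $X\subset\RR^D$ be compact and $e:X\to\RR^D$ Lipschitz, with $|\ip{e(x)}{x'-x}|\le C|x'-x|^2$ on $X\times X$. Then some $\psi:\RR^D\to\RR$ with Lipschitz gradient has $\psi=0$ and $\nabla\psi=e$ on $X$. The same chapter constructs a \emph{regularized distance} $r$ to any closed set. It is smooth off the set, comparable to the distance, and satisfies $|\nabla^kr|=O(r^{1-k})$.

\begin{lemma}\label{lem:grad}
Let $u$ be definable on a bounded open set $\Omega\subset\RR^j$. There is a closed definable set $Z\supset\partial\Omega$ with $\dim Z<j$ such that $u$ is analytic on $\Omega\setminus Z$ and satisfies $|\nabla u|\le C|u|/\dist(\cdot,Z)$ there.
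\end{lemma}
\begin{proof}
Prepare $u$ with respect to each of the $j$ variables. Put into $Z$ the boundaries of all cells, the closures of the graphs of all the functions $\theta$, and the points where $u$ is not analytic. On an open cell, \eqref{eq:prep} gives $|\partial_su|\le C|u|/|s-\theta|$, and $|s-\theta|\ge\dist(\cdot,Z)$.
\end{proof}

\subsection{Lifting Euler Vectors}
\begin{definition}
A \emph{system} $\cG$ on a definable set $X$ is a finite partition of $X$ into definable $C^1$ manifolds, called pieces, together with finitely many definable functions that are $C^1$ on each piece. Let $T_x$ be the tangent space of the piece containing $x$, and put
\[
E_\cG(x,M)=\big\{v\in T_x:\ |\diff u(x)[v]-\ell(u(x))|\le M|u(x)|\text{ for all functions }u\text{ of }\cG\big\}.
\]
\end{definition}
This set is closed and convex. It shrinks when we refine the partition or add functions. We write $E_\cG(x)$ when $M$ is a constant, independent of $x$, that may grow from line to line. The notation $v\in E+O(\rho)$ means $\dist(v,E)=O(\rho)$.

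\begin{lemma}\label{lem:lift}
Let $S,X'\subset\RR^D$ be definable, $p:S\to X'$ a definable map, and $\cG$ a system on $S$. There is a system $\cG'$ on $X'$ such that for every $M'$, uniformly in $x\in S$,
\[
E_{\cG'}(p(x),M')+\ell(x-p(x))\subset E_\cG(x)+O(|x-p(x)|).
\]
\end{lemma}
\begin{proof}
First let $\mathcal H$ be a system on a subset of $\RR^m\times\RR$. We construct a system $\mathcal H'$ on $\RR^m$ such that, for each $(p,s)$ in the set, every $v'\in E_{\mathcal H'}(p)$ lifts to some $(v',w)\in E_{\mathcal H}(p,s)$.

Prepare the functions of $\mathcal H$ on each piece. The functions of $\mathcal H'$ are $u(p,\theta(p))$ for the graphs and $a,c_i$ for the bands, extended by zero. Its partition is compatible with all bases and makes these functions and all $\theta$ of class $C^1$. On a graph, $w=\diff\theta[v']$ is a lift. On a band take $w=\diff\theta[v']+\ell(s-\theta(p))$. The vector $(v',w)$ is tangent to the piece, and the derivative of $s-\theta$ along it is $\ell(s-\theta)$. Logarithmic derivatives add, so each monomial $\mu$ in \eqref{eq:prep}, including $a|s-\theta|^q$, has derivative $\ell(\mu)+O(|\mu|)$. For the bounded monomials $\mu_i$ this is $O(1)$. Thus $\ln|Q|$ and its derivative are both $O(1)$, and $u$ has derivative $\ell(u)+O(|u|)$.

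Now consider $\{(p(x),x):x\in S\}\subset\RR^{2D}$. Give it a system whose pieces project into pieces of $\cG$, and whose functions are those of $\cG$ and the coordinates of $x-p$. Apply the construction $D$ times and restrict the resulting system to $X'$. Then each $v'\in E_{\cG'}(p(x))$ lifts to $(v',v)$ with $v\in E_\cG(x)$ and $(v-v')_i=\ell((x-p)_i)+O(|x-p|)$. Conclude by \eqref{eq:quasi}.
\end{proof}

\subsection{Adding One Sheet at a Time}
Put $U_0(y)=\frac12|y|^2$ if $\kappa=0$, and $U_0(y)=\frac12|y|^2\ln(1/|y|)$ if $\kappa=1$.

\begin{proposition}\label{prop:ind}
Let $X\subset\RR^D$ be compact and definable with $0\in X$, let $\cG$ be a system on $X$, and let $\eps>0$. There is $U\in C^1(\RR^D)$ with the following properties. The constants in \emph{(P2)--(P4)} are uniform on bounded sets.
\begin{enumerate}
\item[\emph{(P1)}] $|U(y)-U_0(y)|\le\eps|y|^2$ for all $y$.
\item[\emph{(P2)}] $\nabla U$ has modulus of continuity $O(\rho(1+\kappa|\ln\rho|))$.
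\item[\emph{(P3)}] For $y\notin X$, on the ball $B(y,\frac12\dist(y,X))$ the map $\nabla U$ is a linear map plus an $O(1)$-Lipschitz map.
\item[\emph{(P4)}] $\nabla U(y)-\ell(y-x)\in E_\cG(x)+O(|y-x|)$ for all $x\in X$ and all $y$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose first that $X$ is finite. Then $E_\cG(x)=\{0\}$ for large $M$. Near each $x\in X\setminus\{0\}$ set $U(y)=U_0(x)+U_0(y-x)$, and glue this to $U_0$ by a smooth cutoff in a small ball. All four properties hold.

Now let $\dim X=j\ge1$. A \emph{sheet} is, after a permutation of coordinates, the graph of a definable $C^1$ map $f:\Omega\to\RR^{D-j}$ with $\Omega\subset\RR^j$ open and $\partial f$ bounded. Finitely many sheets cover $X$ up to a set of smaller dimension. Indeed, sort the smooth points by the coordinate $j$-plane onto which the tangent space projects with the largest determinant in absolute value, and decompose each part into cells. We induct on $j$ and, for fixed $j$, on the number of sheets needed.

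\medskip\noindent\emph{Step 1: removing a sheet.} Take one of the sheets. After shrinking $\Omega$, we may assume it lies in $X$. Apply Lemma~\ref{lem:grad} to the entries of $\partial f$ and to $u(\cdot,f(\cdot))$ for each function $u$ of $\cG$. Let $Z$ be the union of the resulting sets, enlarged so that the graph over each component of $\Omega\setminus Z$ lies in one piece. Define
\[
\tilde S=\text{the graph over }\Omega\setminus Z,\qquad X'=\overline{X\setminus\tilde S}\cup\{0\},\qquad S=X\setminus X',\qquad d=\dist(\cdot,X').
\]
The set $X'$ needs fewer sheets or has smaller dimension.

Let $x=(s,f(s))\in S$. The segment from $s$ to a nearest point of $Z$ lifts to a curve of comparable length that ends in $X'$. So $\dist(s,Z)\ge c\,d(x)$. Here and below $c>0$ is a small constant. Consequently $X\cap B(x,c\,d(x))$ is part of a single graph over a ball, with $|\partial f|=O(1)$ and $|\partial^2f|=O(1/d(x))$. Write $N_x$ for the projection onto its normal space.

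Let $E(x)$ be defined by the system on the manifold $S$ whose functions are those of $\cG$ and the entries of $\partial f$. Then $E(x)\subset E_\cG(x)$, and
\begin{align}
&E(x)+\{v\in T_xS:|v|=O(d(x))\}\subset E(x),\label{eq:absorb}\\
&|\partial_vN|=O(1)\quad\text{for }v\in E(x).\label{eq:turn}
\end{align}
The first holds, with a larger $M$, by Lemma~\ref{lem:grad}. The second holds because $N$ is a smooth function of $\partial f$, whose entries $u$ are bounded and have derivative $\ell(u)+O(|u|)=O(1)$ along $v$.

Let $p:S\to X'$ be a definable choice of nearest point. Let $\cG'$ combine the restriction of $\cG$ to $X'$ with the system that Lemma~\ref{lem:lift} provides for $p$ and $E$. Let $U'$ be given by the induction hypothesis for $(X',\cG',\eps/2)$.

\medskip\noindent\emph{Step 2: the old function near the sheet.} Fix $x\in S$ and write $d=d(x)$. Property (P4) at $p(x)$, Lemma~\ref{lem:lift} and \eqref{eq:quasi} give
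\begin{align}\label{eq:far}
\nabla U'(y)-\ell(y-x)\in E(x)+O(d+|y-x|).
\end{align}
Put $e(x)=N_x\nabla U'(x)$ and $v(x)=\nabla U'(x)-e(x)$. Taking $y=x$ and using \eqref{eq:absorb}, we get $e(x)=O(d)$ and $v(x)\in E(x)$.

Let $0<|h|\le cd$ and $t=|h|/(cd)$. By (P3) for $U'$,
\[
\nabla U'(x+h)=(1-t)\nabla U'(x)+t\nabla U'(x+h/t)+O(|h|).
\]
Apply \eqref{eq:far} at $y=x+h/t$. Since $E(x)$ is convex and $td=O(|h|)$, we obtain
\begin{align}\label{eq:near}
\nabla U'(x+h)-e(x)-\kappa h\ln(1/d)\in E(x)+O(|h|).
\end{align}

\medskip\noindent\emph{Step 3: the normal error.} Extend $e$ by zero to $X'$. We check the hypotheses of Whitney's theorem on $X$. For $x+h\in S$,
\[
e(x+h)-e(x)=N_x\big(\nabla U'(x+h)-e(x)\big)+(N_{x+h}-N_x)\nabla U'(x+h).
\]
Fix $x$ and let $h\to0$, with $h/|h|$ tending to a tangent vector $\hat h$. By \eqref{eq:near} and $N_xh=o(|h|)$, the first term divided by $|h|$ has upper limit $O(1)$. The second term divided by $|h|$ tends to
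\[
(\partial_{\hat h}N)v(x)+(\partial_{\hat h}N)e(x)=(\partial_{v(x)}N)\hat h+(\partial_{\hat h}N)e(x),
\]
where we used the symmetry of the second fundamental form. This is $O(1)$ by \eqref{eq:turn}, $|\partial N|=O(1/d)$ and $e=O(d)$.

So the pointwise Lipschitz constant of $e$ is uniformly bounded on $S$. Following lifted segments, $|e(x')-e(x)|=O(|x'-x|)$ whenever $x'\in X$ and $|x'-x|\le c\,d(x)$. For these pairs we also have $|\ip{e(x)}{x'-x}|=O(d)\cdot O(|x'-x|^2/d)$. For all other pairs, both bounds follow from $e=O(d)$.

Whitney's theorem gives $\psi$ with Lipschitz gradient such that $\psi=0$ and $\nabla\psi=e$ on $X$. With $w=\dist(\cdot,X)\le d$, it satisfies $|\nabla\psi|=O(d)$ and $|\psi|=O(wd)$.

\medskip\noindent\emph{Step 4: the new function.} Let $r$ be a regularized distance to $X'$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For small $\delta>0$ put $U=U'+\Theta$, where
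\[
\Theta=\chi\Big(\frac w{\delta r}\Big)\Big(\frac\kappa2w^2\ln\frac rw-\psi\Big)\ \text{ off }X',\qquad\Theta=0\ \text{ on }X'.
\]
We have $|\Theta|\le C\delta d^2\le C\delta|y|^2$ with $C$ independent of $\delta$. So (P1) holds for small $\delta$.

By the curvature bound of Step 1, we may fix $\delta$ so small that each $y\notin X'$ with $w\le3\delta r$ has a unique nearest point $\pi(y)\in X$, which lies in $S$. In that region $n(y)=y-\pi(y)=\nabla(w^2/2)$ is $C^1$, with $\partial n=N_{\pi(y)}+O(w/d)$. The cutoff varies only where $w\asymp d$. Differentiating therefore gives
\begin{align}\label{eq:theta}
\nabla\Theta=\chi\cdot\Big(\kappa\,n\ln\frac r{|n|}-\nabla\psi\Big)+R,
\end{align}
where $R=O(w)$ and $R$ is $O(1)$-Lipschitz on every ball $B(y,c\,d(y))$. In particular $\nabla\Theta=O(d)$, so $U$ is $C^1$.

For two points at distance $\rho\le cd$, \eqref{eq:theta} bounds the change of $\nabla\Theta$ by $O(\rho(1+\kappa\ln(d/\rho)))$. For $\rho>cd$ we use $\nabla\Theta=O(d)$. This proves (P2). Off $X$ we have $\nabla^2\Theta=\kappa\chi\ln(r/w)N_{\pi(y)}+O(1)$ almost everywhere. On a ball of radius $w/2$ the logarithm varies by $O(1)$. Where the logarithm is large, $\chi=1$ and $N_{\pi(y)}$ varies by $O(w/d)$. So the Hessian varies by $O(1)$, which proves (P3).

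\medskip\noindent\emph{Step 5: property (P4).} If $x\in X'$, it follows from (P4) for $U'$, since $\nabla\Theta(y)=O(d(y))=O(|y-x|)$. Let $x\in S$, $d=d(x)$ and $h=y-x$. If $|h|>cd$, it follows in the same way from \eqref{eq:far}. If $h=0$, then $\nabla U(x)=v(x)\in E(x)$.

Finally let $0<|h|\le cd$, with $c$ so small that the cutoff equals $1$ at $y$. Then $|n|\le|h|$ and $n=N_xh+O(|h|^2/d)$, so \eqref{eq:theta} gives
\[
\nabla\Theta(y)=\kappa\ln(d/|h|)\,N_xh-e(x)+O(|h|).
\]
Therefore
\[
\nabla U(y)-\ell(h)=\big[\nabla U'(y)-e(x)-\kappa h\ln(1/d)\big]-\kappa\ln(d/|h|)\,(I-N_x)h+O(|h|).
\]
The bracket lies in $E(x)+O(|h|)$ by \eqref{eq:near}. The next term is tangent to $S$ and has norm at most $d$, so \eqref{eq:absorb} absorbs it. The induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Translate $z$ to the origin. Apply Proposition~\ref{prop:ind} with $X=K$ and $\eps=1/4$ to the system formed by $L$ and the partition of Assumption~\ref{as:loss}. Property (P4) with $y=x$ gives $\nabla U(x)\in E_\cG(x)$. By \eqref{eq:proj},
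\[
|\ip{\nabla U(x)}{g}-\ell(L(x))|\le M|L(x)|\qquad\text{for all }g\in\cD(x).
\]
Take $\varphi_z=U$ when $\kappa=0$ and $\Psi=U$ when $\kappa=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:loss}}\label{app:loss}
To cancel the logarithms we need a crude polynomial bound on the loss. It rests on the following deterministic fact.

\begin{lemma}\label{lem:descent}
For each closed ball $B$ there are $m,C\ge1$ such that the following holds for small $\rho>0$. Let $y:[0,T]\to B$ be Lipschitz, with $T\le1$. Suppose that for almost every $t$ there is $x(t)\in B$ with $|x(t)-y(t)|\le\rho^m$ and $-\dot y(t)\in\cD(x(t))$. Then $L(y(T))\le L(y(0))+C\rho$.
\end{lemma}
\begin{proof}
Take a definable Whitney stratification of the graph of $L|_B$ that refines the partition of Assumption~\ref{as:loss}. Since $L$ is Lipschitz, it projects to a stratification of $B$ with $L$ of class $C^1$ on each stratum. Let $X_j$ be the union of the strata of dimension at most $j$, with $X_{-1}=\emptyset$. Let $v(p)$ be the gradient of $L$ along the stratum of $p$.

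Enlarge $\cD(x)$ to the set of all $g$ with tangential part $v(x)$ and $|g|\le C_0$, for a large $C_0$. This map is definable. It has closed graph by Whitney's condition (a), because $(g,-1)$ is normal to the stratum of the graph. Also $\ip{v(p)}{g}=|v(p)|^2\ge0$ for $g\in\cD(p)$.

The set $\{p\in X_j:\dist(p,X_{j-1})\ge\rho/2\}$ is a compact subset of the manifold $X_j\setminus X_{j-1}$. So there is $h_0\in(0,1]$ such that
\begin{align}\label{eq:strat}
L(q)-L(p)\le\ip{v(p)}{q-p}+\rho|q-p|,\qquad\ip{v(p)}{g}\ge-\rho
\end{align}
for every such $p$, all $q\in X_j$ and $x\in B$ within $h_0$ of $p$, and all $g\in\cD(x)$. The supremum of these $h_0$ is a definable function of $\rho$. Hence $h_0=\rho^n$ works for some $n$ and all small $\rho$.

We prove the lemma for curves that stay at distance at least $\rho$ from $X_{j-1}$, by descending induction on $j$. The case $j=D+1$ is empty, and $j=0$ is the claim. Suppose the case $j+1$ holds with exponent $m'$. Put $h=\rho^{n+1}$, $\rho'=\rho h$ and $m=(n+2)m'$, and cut $[0,T]$ into at most $2/h$ intervals of length at most $h$.

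In one interval, let $t_1\le t_2$ be the first and last times with $\dist(y,X_j)\le\rho'$. Before $t_1$ and after $t_2$, or throughout if there are no such times, the induction hypothesis bounds the increase of $L$ by $O(\rho')$. Choose $p,q\in X_j$ within $\rho'$ of $y(t_1),y(t_2)$. Both $q$ and $x(t)$ are within $O(h)\le\rho^n$ of $p$, so \eqref{eq:strat} gives
\[
L(y(t_2))-L(y(t_1))\le\int_{t_1}^{t_2}\ip{v(p)}{\dot y}\,\diff t+O(\rho h)\le O(\rho h).
\]
Summing over the intervals gives $O(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
All steps below have index less than $N\wedge\tau$, and $o(1)$ refers to $\delta\to0$ with $T$ fixed. Add a constant so that $\Psi\ge0$ near $K$, and put $\zeta_i=-\eta_i\ip{\nabla\Psi(x_i)}{\xi_i}$. By Theorem~\ref{thm:test}(b), there is $\lambda_*\in(0,e^{-2})$ such that $L(x_i)\le\lambda_*$ implies
\begin{align}\label{eq:step}
\tfrac12\eta_iL(x_i)\ln\frac1{L(x_i)}\le\Psi(x_i)-\Psi(x_{i+1})+\zeta_i+C\eta_i^2\ln\frac1{\eta_i}.
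\end{align}
We measure time by the clock $s_k=\eta_0^{-2}+\sum_{i<k}\eta_i$. The LRs are nonincreasing, so $\eta_k^2s_k\le1+\eta_0T$. Thus $\eta_k\le2s_k^{-1/2}$ for small $\delta$.

\medskip\noindent\emph{Step 1: the loss rises slowly.} For $s\in s_0+\mathbb N$, the steps with $s_i\in[s,s+2]$ have $\sum\eta_i^2=O(s^{-1/2})$. By the maximal Azuma inequality, all sums of $\eta_i\xi_i$ or of $\zeta_i$ over consecutive such steps have norm at most $s^{-1/8}$, except with probability $Ce^{-cs^{1/4}}$. These probabilities add up to $o(1)$. We work on the event that no exception occurs.

Consider consecutive steps of total clock length at most $1$, starting at time $s$. The polygonal curve with the same initial point and velocities $-g_i$ stays within $O(s^{-1/8})$ of the iterates. Apply Lemma~\ref{lem:descent} on a ball slightly larger than $K$. It shows that $L$ increases over these steps by at most $s^{-2\gamma}$, where $\gamma\in(0,1/8)$ depends only on $L$, $\cD$ and $K$.

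\medskip\noindent\emph{Step 2: a polynomial bound.} Call $k$ \emph{early} if $s_k\le s_0+2s_0^\gamma$. Put $\lambda_k=\delta+s_0^{-\gamma/2}$ for early $k$, and $\lambda_k=s_k^{-\gamma/2}$ otherwise. This sequence is nonincreasing, and $\lambda_0=o(1)$. We show by induction that $L(x_k)\le\lambda_k$.

For early $k$, Step 1 gives $L(x_k)\le\delta+O(s_0^{-\gamma})\le\lambda_k$. Otherwise write $s=s_k$. The window $[s-s^\gamma,s)$ begins after $s_0$, and \eqref{eq:step} holds in it by the induction hypothesis. Summing over the window,
\[
\sum\eta_iL(x_i)\le C+O\big(s^\gamma(s^{-1/8}+s^{-1/2}\ln s)\big)=O(1).
\]
So some iterate in the window has loss $O(s^{-\gamma})$. From that iterate to $x_k$ the loss increases by $O(s^\gamma s^{-2\gamma})$. Hence $L(x_k)=O(s^{-\gamma})$, which is at most $\lambda_k$ for small $\delta$. This also proves the first assertion of the theorem.

\medskip\noindent\emph{Step 3: cancelling the logarithms.} The weights $a_i=1/\ln(1/\lambda_i)$ are deterministic and nonincreasing, with $a_0=o(1)$. Multiply \eqref{eq:step} by $a_i$. By Step 2 the left side is then at least $\frac12\eta_iL(x_i)$. Summation by parts and $\Psi\ge0$ give
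\[
\frac12\sum_{j\le i<k}\eta_iL(x_i)\le a_0\sup_K\Psi+\sum_{j\le i<k}a_i\zeta_i+C\sum_{j\le i<k}a_i\eta_i^2\ln\frac1{\eta_i}.
\]
The first term is $o(1)$. The stopped martingale $\sum a_i\zeta_i$ has variance $O(a_0^2T)$. By Doob's inequality, the second term tends to $0$ in probability, uniformly in $j$ and $k$.

In the last sum the early steps contribute $O(\eta_0^{1-2\gamma}\ln(1/\eta_0))=o(1)$. For the other steps, distinguishing $\eta_i\ge s_i^{-3}$ from $\eta_i<s_i^{-3}$ gives
\[
a_i\eta_i^2\ln(1/\eta_i)\le(6/\gamma)\,\eta_i^2+\eta_is_i^{-2}.
\]
Since $\sum_i\eta_is_i^{-2}=O(1/s_0)=o(1)$, this proves \eqref{eq:floor} with $C$ independent of $T$ and $\eps$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:conv}}\label{app:main}
For an almost invariant $\varphi$ and $k<\tau$, Taylor's formula gives
\begin{align}\label{eq:phi}
\varphi(x_{k+1})-\varphi(x_k)=-\eta_k\ip{\nabla\varphi(x_k)}{\xi_k}+O\big(\eta_k|L(x_k)|+\eta_k^2\big).
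\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Summing \eqref{eq:phi}, write $\varphi(X_\eta)=\varphi(X_\eta(0))+M_\eta+A_\eta$. The martingale $M_\eta$ makes $\eta^{-2}$ jumps of size $O(\eta)$ per unit time. So it is tight with continuous limits, and all its moments are bounded on bounded time intervals. By Theorem~\ref{thm:loss},
\[
|A_\eta(t)-A_\eta(s)|\le C_\varphi|t-s|+o(1)
\]
in probability, uniformly on bounded time intervals. Hence $\varphi(X_\eta)$ is tight with continuous limits, and every limit of $A_\eta$ is $C_\varphi$-Lipschitz.

Given $\eps>0$, choose a finite $\eps/20$-net of $K$. Suppose $x$ is within $\eps/20$ of $K$ and $|x'-x|\ge\eps$. The net point $z$ nearest to $x$ then satisfies $\varphi_z(x')-\varphi_z(x)\ge\eps^2/6$. So finitely many processes $\varphi_z(X_\eta)$ control all oscillations of $X_\eta$ of size $\eps$. As $X_\eta$ is bounded, it is tight with continuous limits. These lie in $\Gamma$ by the first assertion of Theorem~\ref{thm:loss}.

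Pass to a further subsequence along which $(X_\eta,M_\eta,A_\eta,\eta^2\tau)$ converges, the last entry in $[0,\infty]$. By the moment bounds, the limit of $M_\eta$ is a martingale in the joint filtration. Thus $\varphi(Y(t))+C_\varphi t$ is a submartingale and $\varphi(Y(t))-C_\varphi t$ is a supermartingale, also in the filtration of $Y$. This gives (b). Taking $\varphi=\varphi_{x^*}$ gives the bound in (a).

For (c), the limit of $\eta^2\tau$ is at least the hitting time of $\partial K$. The predictable quadratic variation of $M_\eta$ is a Riemann sum of $(\nabla\varphi^\top\Sigma\nabla\varphi)(X_\eta)$, which identifies $\langle M\rangle$. Under the additional hypotheses, with probability tending to one $\ip{\nabla\varphi}{\nabla L}$ vanishes along the trajectory on any bounded time interval. On such an interval $\nabla L(x_k)\to0$ uniformly, in probability. The increments of $A_\eta$ are then $\frac12\eta^2\xi_k^\top\nabla^2\varphi(x_k)\xi_k+o(\eta^2)$. Replacing $\xi_k\xi_k^\top$ by $\Sigma(x_k)$ changes their sum by a martingale of variance $O(\eta^2)$. This identifies $b$.
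\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
(a) Subtract $L(x^*)$, and shrink $\rho$ so that $L\ge0$ on the closed ball $K$ of radius $\rho$ about $x^*$. Let $\varphi=\varphi_{x^*}$. Apply Theorem~\ref{thm:loss} with $T=1$ and a small $\eps'$, and sum \eqref{eq:phi}. With probability at least $1-\eps'$, for all $k\le N\wedge\tau$,
\[
\varphi(x_k)\le\delta^2+M_k+C(\delta+\eps'),
\]
where $M$ is a martingale of variance $O(\delta)$. Choose $\eps'$ and then $\delta$ small. By Doob's inequality, $\varphi(x_k)$ stays below $\rho^2/4$ with probability at least $1-\eps$. Since $\varphi>\rho^2/4$ outside $K$, there is no exit on this event.

(b) Let $c^2$ be the $\delta$ given by (a) for $\eps/2$, so that $\sum_{k<N}\eta_k^2=c^2$. Apply Theorem~\ref{thm:loss} with $T=c^2$ and $\eps/2$, and divide \eqref{eq:floor} by $\sum_{k<N}\eta_k=c\sqrt N$.

(c) Fix $\rho>0$. By (a), each local minimizer $x^*$ has an open neighborhood $W$ with the following property for all large $k$. On $\{x_k\in W\}$, the conditional probability given $\cF_k$ of staying forever within $\rho$ of $x^*$ is at least $1/2$. Let $G$ be the event that the iterates eventually stay within $\rho$ of $x^*$. By L\'evy's zero--one law, $\mathbb P(G\mid\cF_k)\to\mathbf 1_G$. So $G$ occurs almost surely on the event that $W$ is visited infinitely often.

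Countably many of the sets $W$ cover all local minimizers. Hence, almost surely, if some accumulation point is a local minimizer, the sequence eventually stays in a ball of radius $\rho$. Taking $\rho=1,\frac12,\frac13,\dots$ shows that it is a Cauchy sequence.
\end{proof}
\end{document}
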